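# EXACT CONDITIONS FOR THE $L_1$ CONSISTENCY OF KERNEL DENSITY ESTIMATES FOR MIXING SPATIAL RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary random field on $\mathbb Z^N$ is observed on rectangles with comparable sides. The mixing coefficient between sets of $n$ and $m$ sites at distance $t$ is at most $\psi(n,m)\varphi(t)$, where the weight $\psi$ is a multiple of $\min(n,m)$ or is polynomial of unspecified degree. We consider density estimates on a complete separable semi-metric space, with nonnegative kernels of uniformly bounded integral. For each weight and every positive rate $\varphi\downarrow0$, we give a necessary and sufficient condition for $L_1$ consistency over all such fields with a given marginal density.

For the Parzen–Rosenblatt estimate and $\varphi(t)=t^{-\theta}$, the bandwidth conditions of the independent case guarantee consistency exactly when $\theta>N/2$ for the first weight, and exactly when $\theta>N$ for the second. For almost sure convergence the thresholds are $N/2$ and $2N$. In the latter case the endpoint $\theta=2N$ is left open.

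**Key Words:** Kernel density estimation; Random field; Mixing; Functional data; Universal consistency.

## 1. Introduction

Measurements made at neighbouring locations are dependent, so a spatial sample may require more smoothing than an independent sample of the same size. Since Tran (1990), this dependence has usually been described by a mixing coefficient bounded by a weight $\psi$, which depends on the sizes of two sets of sites, times a rate $\varphi$, which depends on their distance. This paper determines how much smoothing that assumption requires.

The benchmark is the theorem of Devroye (1983). For $n$ independent observations in $\mathbb R^d$ with any density, the kernel estimate converges in $L_1$, in probability or almost surely, if and only if $h\to0$ and $nh^d\to\infty$. At the other extreme, no estimate is consistent for all ergodic sequences (Adams and Nobel (1998)).

For mixing fields, sufficient conditions for various modes of convergence were given by Tran (1990), Carbon, Hallin and Tran (1996) and Carbon, Tran and Wu (1997). El Machkouri (2011) proved asymptotic normality under the minimal bandwidth conditions, with an assumption on joint densities and a mixing condition corresponding to $\varphi(t)=t^{-\theta}$, $\theta>2N$. For sequences, integrated variance bounds of the independent order hold under summable mixing coefficients; see Viennet (1997), Rio (2000) and Dedecker and Merlevède (2017). On a lattice, summability means $\theta>N$. Hallin, Lu and Tran (2004) and El Machkouri (2014) studied the $L_1$ error under other notions of dependence.

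Basse, Dabo-Niang and Diop (2008) sought an equivalence theorem for fields with values in a semi-metric space. Their Theorem 1 concerns the mean square error of the naive estimate at a continuity point. It assumes $\theta>2N$ and a local condition on joint distributions, and it treats the two usual weights alike.

We solve the corresponding problem for the $L_1$ error, for nonnegative kernels of uniformly bounded integral. Neither continuity nor a local dependency condition is needed, and the two weights give different answers. For example, take the Parzen–Rosenblatt estimate based on $\widehat{\mathbf n}$ sites, and $\varphi(t)=t^{-\theta}$. It is consistent for all densities and all fields of the class if and only if $h\to0$ and the following quantity tends to infinity.

| Weight | Critical $\theta$ | Above it | At it | Below it |
|---|---|---|---|---|
| $C\min(n,m)$ | $N/2$ | $\widehat{\mathbf n}h^d$ | $\widehat{\mathbf n}h^d/(\log\widehat{\mathbf n})^2$ | $\widehat{\mathbf n}^{2\theta/N}h^d$ |
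| polynomial, degree unspecified | $N$ | $\widehat{\mathbf n}h^d$ | $\widehat{\mathbf n}h^d/\log\widehat{\mathbf n}$ | $\widehat{\mathbf n}^{\theta/N}h^d$ |

With the first weight, Devroye's conditions even give almost sure convergence when $\theta>N/2$, which is half the summability exponent. With the second, weak and strong consistency separate for $N<\theta<2N$.

Section 2 describes the estimates and the assumptions. Section 3 states the inequalities on which the positive results rest, and Section 4 contains the consistency theorems. The proofs are collected in Section 5.

## 2. Spatial density estimator

Let $\mathcal E$ be a complete separable semi-metric space with a $\sigma$-finite Borel measure $\mu$. Let $(X_{\mathbf i},\ \mathbf i\in\mathbb Z^N)$, $N\ge1$, be strictly stationary. Each $X_{\mathbf i}$ has the law of a variable $X$ with density $f$ with respect to $\mu$.

The field is observed on $\mathcal I_{\mathbf n}=\{\mathbf i:1\le i_k\le n_k,\ k=1,\dots,N\}$, which has $\widehat{\mathbf n}=n_1\cdots n_N$ sites. Limits are taken as $\min_k n_k\to\infty$, with all ratios $n_j/n_k$ at most a fixed $C_0\ge1$. The letters $C,c$ denote positive constants that may change from line to line.

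Given measurable kernels $k_{\mathbf n}:\mathcal E\times\mathcal E\to[0,\infty)$, put
$$f_{\mathbf n}(x)=\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}k_{\mathbf n}(x,X_{\mathbf i}),\qquad g_{\mathbf n}(x)=Ef_{\mathbf n}(x),\qquad J_{\mathbf n}=\int|f_{\mathbf n}-f|\,d\mu .$$
The estimate is called *consistent* if $EJ_{\mathbf n}\to0$. There are two main examples.

- The *naive estimate* has $k_{\mathbf n}(x,z)=\mathbb 1\{z\in B^x_{r_{\mathbf n}}\}/\mu(B^x_{r_{\mathbf n}})$. Here $B^x_r$ is the closed ball with centre $x$ and radius $r$, assumed to have finite positive measure.
- The *Parzen–Rosenblatt estimate* on $\mathbb R^d$, with Lebesgue measure, has $k_{\mathbf n}(x,z)=h_{\mathbf n}^{-d}K((x-z)/h_{\mathbf n})$, where $K$ is any probability density.

### 2.1. General assumptions

Our only standing assumption on the kernels is the following.

**H** – There is $R<\infty$ such that $\int k_{\mathbf n}(x,z)\,d\mu(x)\le R$ for all $z$ and $\mathbf n$.

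Under H we have $J_{\mathbf n}\le R+1$. Convergence of $J_{\mathbf n}$ to zero in probability, in mean and in mean square are therefore equivalent.

The Parzen–Rosenblatt estimate satisfies H. For the naive estimate, H is a restriction on the space and on $\mu$. It holds, for instance, if $\mu(B^z_r)\le R\mu(B^x_r)$ whenever $z\in B^x_r$.

Any estimate that is consistent for all densities under independence satisfies H for large $\mathbf n$ and almost all $z$. Otherwise there would be indices $\mathbf n_q\to\infty$ and densities $f^{(q)}$ under which $\int g_{\mathbf n_q}d\mu\ge4^q$, and consistency would fail for the density $\sum_{q\ge1}2^{-q}f^{(q)}$.

The mass carried by the high peaks of the kernel is measured by
$$T_{\mathbf n}(L)=\int E\big[k_{\mathbf n}(x,X)\,\mathbb 1\{k_{\mathbf n}(x,X)>Lg_{\mathbf n}(x)\}\big]\,d\mu(x).$$

### 2.2. Dependency conditions

For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal F')=\sup|P(B\cap B')-P(B)P(B')|$, over $B\in\mathcal F$ and $B'\in\mathcal F'$. Write $\mathcal B(A)=\sigma(X_{\mathbf i},\mathbf i\in A)$, and measure distances between sites in the maximum norm.

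Let $\varphi:[1,\infty)\to(0,1]$ be nonincreasing with limit zero. We assume that, for disjoint nonempty finite sets $A,A'$,
$$\alpha(\mathcal B(A),\mathcal B(A'))\le\psi(|A|,|A'|)\,\varphi(\operatorname{dist}(A,A')),\tag{1}$$
where either
$$\psi(n,m)=C\min(n,m)\tag{2}$$
or
$$\psi(n,m)=C(n+m+1)^\beta .\tag{3}$$
The class $\mathcal M_{1/2}(\varphi)$ consists of the stationary fields satisfying (1) and (2) for some $C$. The class $\mathcal M_1(\varphi)$ consists of those satisfying (1) and (3) for some $C$ and some $\beta\ge1$.

For $\kappa\in\{1/2,1\}$, define
$$W_\kappa=W_\kappa(\mathbf n)=\Big(1+\int_1^{\widehat{\mathbf n}^{1/N}}t^{\kappa N-1}\varphi(t)\,dt\Big)^{1/\kappa}.$$
Since $\varphi$ is monotone, for each fixed $a>0$ and large $\mathbf n$,
$$W_\kappa^\kappa\asymp\sum_{q\ge0:\ 2^q\le a\widehat{\mathbf n}^{1/N}}2^{\kappa Nq}\varphi(2^q).\tag{4}$$
Replacing $\varphi(t)$ by $\varphi(\sqrt N\,t)$ does not change the order of $W_\kappa$. The results therefore also hold for the Euclidean distance between sites.

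## 3. Preliminary results

The first lemma is Lemma 2.2 of Dehling and Philipp (1982).

**Lemma 1.** *Let $U,U'$ take values in a separable Hilbert space, with $\|U\|\le a$ and $\|U'\|\le a'$ almost surely. Then*
$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le10\,aa'\,\alpha(\sigma(U),\sigma(U')).$$

In the next three lemmas, $\nu$ is a measure on $\mathcal E$ of mass at most one. Norms and inner products refer to $\nu$. The measurable function $y$ satisfies
$$0\le y(x,z)\le L,\qquad Ey(x,X)\le1,\qquad\int y(x,z)\,d\nu(x)\le1.\tag{5}$$
Here the observations may take values in any measurable space. Put
$$Y_{\mathbf i}=y(\cdot,X_{\mathbf i})-Ey(\cdot,X),\qquad S_A=\sum_{\mathbf i\in A}Y_{\mathbf i},\qquad S=S_{\mathcal I_{\mathbf n}}.$$
Then $\|Y_{\mathbf i}\|_1\le2$ and $\|Y_{\mathbf i}\|_2^2\le2L$. No constant below depends on $\nu$, $y$, $L$ or $\mathbf n$.

**Lemma 2.** *Let the field belong to $\mathcal M_{1/2}(\varphi)$. Let $V:L_1(\nu)\to L_2(\nu)$ satisfy $V(0)=0$ and $\|V(u)-V(u')\|_2\le\lambda\|u-u'\|_1^{1/2}$. For $\mathbf i\in\mathcal I_{\mathbf n}$ and $A\subset\mathcal I_{\mathbf n}$,*
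$$|E\langle Y_{\mathbf i},V(S_A)\rangle|\le C\lambda(LW_{1/2})^{1/2}.$$
*If $\operatorname{dist}(\mathbf i,A)\ge2^{q_0}$ for an integer $q_0\ge0$, the left side is also at most $C\lambda L^{1/2}\sum_{q\ge q_0}2^{Nq/2}\varphi(2^q)$.*

**Lemma 3.** *If the field belongs to $\mathcal M_\kappa(\varphi)$ and $LW_\kappa\le\widehat{\mathbf n}$, then*
$$E\|S/\widehat{\mathbf n}\|_1\le C\,(LW_\kappa/\widehat{\mathbf n})^{1/3}.$$

**Lemma 4.** *Let the field belong to $\mathcal M_{1/2}(t^{-\theta})$ with $\theta>N/2$, or to $\mathcal M_1(t^{-\theta})$ with $\theta>2N$. There is $c>0$ with the following property. For each $\varepsilon>0$ there are $\eta>0$ and $C_\varepsilon$ such that $L\le\eta\widehat{\mathbf n}$ implies*
$$P(\|S/\widehat{\mathbf n}\|_1>\varepsilon)\le C_\varepsilon\widehat{\mathbf n}^{-c}.$$

**Remark 1.** For $\kappa=1$, Lemma 3 is a variance calculation of the kind found in Rio (2000).

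The proof of Lemma 2 deletes growing neighbourhoods of a site, a device familiar from Tikhomirov (1980). The gain comes from applying it to a map that is Hölder of order $1/2$ from $L_1$ to $L_2$: deleting $v$ sites then costs $\sqrt v$ rather than $v$. A related square root occurs in Bradley's (1983) coupling inequality for finite-valued variables.

## 4. Consistency results

The main result characterizes consistency for each estimate, each marginal density and each mixing rate.

**Theorem 1.** *Assume H, and fix $f$, $\varphi$ and $\kappa\in\{1/2,1\}$. The estimate is consistent for every field in $\mathcal M_\kappa(\varphi)$ with marginal density $f$ if and only if*
$$\int|g_{\mathbf n}-f|\,d\mu\to0\tag{6}$$
*and*
$$T_{\mathbf n}\big(\varepsilon\widehat{\mathbf n}/W_\kappa(\mathbf n)\big)\to0\quad\text{for every }\varepsilon>0.\tag{7}$$
*Consistency for independent observations is characterized by the same conditions with $W_\kappa$ replaced by $1$.*

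Thus $\widehat{\mathbf n}/W_\kappa$ acts as the effective sample size. In particular, under H, an estimate that is consistent for independent data remains consistent on $\mathcal M_{1/2}(\varphi)$ when
$$\sum_{m\ge1}m^{N/2-1}\varphi(m)<\infty .$$

For the naive estimate, the criterion has the form considered by Basse, Dabo-Niang and Diop (2008).

**Corollary 1.** *Suppose that the naive estimate satisfies H. It is consistent for every field in $\mathcal M_\kappa(\varphi)$ with marginal density $f$ if and only if (6) holds and*
$$\widehat{\mathbf n}\,\mu(B^X_{r_{\mathbf n}})/W_\kappa(\mathbf n)\to\infty\quad\text{in probability}.$$

The next theorem gives the table of the introduction.

**Theorem 2.** *The Parzen–Rosenblatt estimate is consistent for every field in $\mathcal M_\kappa(\varphi)$ that has a marginal density if and only if*
$$h_{\mathbf n}\to0\qquad\text{and}\qquad\widehat{\mathbf n}h_{\mathbf n}^d/W_\kappa(\mathbf n)\to\infty .$$
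*Consequently, the conditions*
$$h_{\mathbf n}\to0,\qquad\widehat{\mathbf n}h_{\mathbf n}^d\to\infty\tag{8}$$
*guarantee consistency on this class if and only if $\sum_m m^{\kappa N-1}\varphi(m)<\infty$.*

We turn to almost sure convergence.

**Theorem 3.**

*(i) Let the field belong to $\mathcal M_{1/2}(t^{-\theta})$ with $\theta>N/2$, or to $\mathcal M_1(t^{-\theta})$ with $\theta>2N$. Under (8), the Parzen–Rosenblatt estimate satisfies $J_{\mathbf n}\to0$ almost surely, whatever the density $f$.*

*(ii) Let $0<\theta<2N$, $d=1$ and $K=\frac12\mathbb 1_{[-1,1]}$. There are a field in $\mathcal M_1(t^{-\theta})$ with uniform marginal on $[0,1]$, and bandwidths satisfying (8), for which $\limsup J_{\mathbf n}\ge1/4$ almost surely.*

For the weight (2), the restriction $\theta>N/2$ in (i) is necessary by Theorem 2.

Lemma 3 also gives a distribution-free result for regression.

**Corollary 2.** *Let $(X_{\mathbf i},Z_{\mathbf i})$ be a field in $\mathcal M_\kappa(\varphi)$ with values in $\mathbb R^d\times[0,1]$ and an arbitrary marginal law. Put $m(x)=E(Z\mid X=x)$. Let $m_{\mathbf n}(x)$ be the average of the $Z_{\mathbf i}$, $\mathbf i\in\mathcal I_{\mathbf n}$, with $\|X_{\mathbf i}-x\|\le h_{\mathbf n}$, or zero if there are none. If $h_{\mathbf n}\to0$ and $\widehat{\mathbf n}h_{\mathbf n}^d/W_\kappa\to\infty$, then*
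$$E\int(m_{\mathbf n}-m)^2\,dP_X\to0 .$$

### 4.1. Conclusion

Under H, the price of spatial dependence for $L_1$ consistency is the factor $W_\kappa$, for both weights and every rate. Our results concern integrated errors and make no claim at a prescribed point.

Two questions about the weight (3) remain. Almost sure convergence at $\theta=2N$ is not decided here. Also, our counterexamples have $\beta=2$ in Theorem 1 and $\beta=4$ in Theorem 3, and we do not claim sharpness when a smaller $\beta$ is prescribed.

## 5. Appendix

We use the notation
$$\chi(u)=\max(-1,\min(u,1)),\qquad\Gamma(u)=\langle u,\chi(u)\rangle=\int\min(|u|,u^2)\,d\nu .$$
The following inequalities are elementary:
$$\|\chi(u)-\chi(u')\|_2^2\le2\|u-u'\|_1,\quad|\Gamma(u)-\Gamma(u')|\le2\|u-u'\|_1,\quad\|u\|_1\le\Gamma(u)^{1/2}+\Gamma(u).\tag{9}$$

### Proof of Lemma 2

Let $A_q=\{\mathbf j\in A:|\mathbf j-\mathbf i|\ge2^q\}$. This set is empty when $2^q>C_0\widehat{\mathbf n}^{1/N}$. Hence
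$$V(S_A)=\big[V(S_A)-V(S_{A_0})\big]+\sum_{q\ge0}\big[V(S_{A_q})-V(S_{A_{q+1}})\big].$$
The first bracket has $L_2$ norm at most $\lambda\sqrt2$, so it contributes at most $2\lambda\sqrt L$.

The bracket of index $q$ is $\mathcal B(A_q)$-measurable, and its norm is at most $\lambda(2|A_q\setminus A_{q+1}|)^{1/2}\le C\lambda2^{Nq/2}$. By (2), $\alpha(\sigma(X_{\mathbf i}),\mathcal B(A_q))\le C\varphi(2^q)$. Since $EY_{\mathbf i}=0$, Lemma 1 bounds its contribution by $C\lambda\sqrt L\,2^{Nq/2}\varphi(2^q)$.

Summing and using (4) proves the first assertion. Under the hypothesis of the second, only the brackets with $q\ge q_0$ can be nonzero. □

### Proof of Lemma 3

Let $\kappa=1/2$ and $\tau>0$. By (9), Lemma 2 applies to $V(u)=\chi(u/\tau)$ with $\lambda=(2/\tau)^{1/2}$. It gives
$$E\Gamma(S/\tau)=\frac1\tau\sum_{\mathbf i\in\mathcal I_{\mathbf n}}E\langle Y_{\mathbf i},\chi(S/\tau)\rangle\le C\widehat{\mathbf n}\,\tau^{-3/2}(LW_{1/2})^{1/2}.$$
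Take $\tau=\widehat{\mathbf n}^{2/3}(LW_{1/2})^{1/3}$. Then $E\Gamma(S/\tau)\le C$, and (9) yields $E\|S\|_1\le C\tau$.

For $\kappa=1$, Lemma 1 gives $|E\langle Y_{\mathbf i},Y_{\mathbf j}\rangle|\le CL\varphi(|\mathbf i-\mathbf j|)$ when $\mathbf i\ne\mathbf j$. Thus $E\|S/\widehat{\mathbf n}\|_2^2\le CLW_1/\widehat{\mathbf n}$. This suffices, because $\|\cdot\|_1\le\|\cdot\|_2$ and $LW_1\le\widehat{\mathbf n}$. □

### Proof of Lemma 4

We may suppose that $\eta\le1$ and that $\mathbf n$ is large.

We start with a variance bound. Suppose that $|Z_{\mathbf i}|\le z$ and that $Z_{\mathbf i}$ depends only on the observations at distance less than $D$ from $\mathbf i$, where $1\le D\le\widehat{\mathbf n}^{1/(2N)}/4$. Let $\bar Z$ be the average of the $Z_{\mathbf i}$ over $\mathcal I_{\mathbf n}$. Bound the covariances trivially up to distance $\widehat{\mathbf n}^{1/(2N)}$, and by Lemma 1 beyond it. This gives
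$$\operatorname{Var}\bar Z\le Cz^2\big(\widehat{\mathbf n}^{-1/2}+D^{N\beta}\widehat{\mathbf n}^{-\theta/(2N)}\big),\tag{10}$$
with $\beta=1$ under (2).

Choose for $D$ a power of two of order $\widehat{\mathbf n}^a$. Take $a>0$ so small that $D^{2N}/\widehat{\mathbf n}$, and the right side of (10) with $z=CD^N$, are $O(\widehat{\mathbf n}^{-c})$. Put $u=S/\widehat{\mathbf n}$.

*The case $\kappa=1/2$.* Let $\Phi$ equal $0$ on $[0,\varepsilon]$, equal $1$ on $[2\varepsilon,\infty)$, and be linear in between. Set $V(w)=\Phi(\Gamma(w))\chi(w)$. By (9),
$$\|V(w)-V(w')\|_2\le\min(1,2\|w-w'\|_1/\varepsilon)+(2\|w-w'\|_1)^{1/2}\le C_\varepsilon\|w-w'\|_1^{1/2}.$$
Define
$$u_{\mathbf i}=\frac1{\widehat{\mathbf n}}\sum_{\mathbf j\in\mathcal I_{\mathbf n},\,|\mathbf j-\mathbf i|<D}Y_{\mathbf j},\qquad Z_{\mathbf i}=\int|Y_{\mathbf i}|\min(2,|u_{\mathbf i}|)\,d\nu .$$
Then $\|u_{\mathbf i}\|_1\le CD^N/\widehat{\mathbf n}$ and $0\le Z_{\mathbf i}\le4$. Changing the two factors of $V$ one at a time, we get
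$$\langle Y_{\mathbf i},V(u)-V(u-u_{\mathbf i})\rangle\le\Phi(\Gamma(u))Z_{\mathbf i}+C_\varepsilon D^N/\widehat{\mathbf n}.$$
The second assertion of Lemma 2, with $\lambda=C_\varepsilon\widehat{\mathbf n}^{-1/2}$, gives
$$|E\langle Y_{\mathbf i},V(u-u_{\mathbf i})\rangle|\le C_\varepsilon D^{N/2-\theta}.$$
The average of $\langle Y_{\mathbf i},V(u)\rangle$ over $\mathbf i$ is $\Phi(\Gamma(u))\Gamma(u)$. Therefore
$$E\big[\Phi(\Gamma(u))\,(\Gamma(u)-\bar Z)\big]\le C_\varepsilon\widehat{\mathbf n}^{-c}.\tag{11}$$

By (5), $|Y_{\mathbf i}|\le Y_{\mathbf i}+2$. Lemma 2, applied to $w\mapsto\min(2,|w|/\widehat{\mathbf n})$, now gives
$$EZ_{\mathbf i}\le C\eta^{1/2}+CD^N/\widehat{\mathbf n}\le\varepsilon/4$$
for small $\eta$ and large $\mathbf n$. By (10), $P(\bar Z>\varepsilon/2)\le C_\varepsilon\widehat{\mathbf n}^{-c}$.

The integrand in (11) is always at least $-4$. On $\{\bar Z\le\varepsilon/2\}$ it is at least $(\varepsilon/2)\mathbb 1\{\Gamma(u)\ge2\varepsilon\}$. Hence $P(\Gamma(u)\ge2\varepsilon)\le C_\varepsilon\widehat{\mathbf n}^{-c}$. Since $\varepsilon$ is arbitrary, (9) finishes this case.

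*The case $\kappa=1$.* Put $H_{\mathbf{ij}}=\langle Y_{\mathbf i},Y_{\mathbf j}\rangle$, so that $|H_{\mathbf{ij}}|\le2L$. Lemma 1, applied to $Y_{\mathbf i},Y_{\mathbf j}$ and then to their absolute values, gives
$$|EH_{\mathbf{ij}}|\le CL(1+|\mathbf i-\mathbf j|)^{-\theta},\qquad E|H_{\mathbf{ij}}|\le4+CL(1+|\mathbf i-\mathbf j|)^{-\theta}.$$
With all indices in $\mathcal I_{\mathbf n}$, write $\|u\|_2^2=\bar Z+\Xi$, where
$$Z_{\mathbf i}=\widehat{\mathbf n}^{-1}\sum_{\mathbf j:\,|\mathbf j-\mathbf i|<D}H_{\mathbf{ij}},\qquad\Xi=\widehat{\mathbf n}^{-2}\sum_{|\mathbf i-\mathbf j|\ge D}H_{\mathbf{ij}}.$$
Here $|E\bar Z|\le C\eta$ and $|Z_{\mathbf i}|\le CD^N$, so (10) gives $\operatorname{Var}\bar Z\le C\widehat{\mathbf n}^{-c}$.

Expand $E\Xi^2$ into the terms $E[H_{\mathbf{ij}}H_{\mathbf i'\mathbf j'}]$. For each quadruple, let $t$ be the largest distance from one of its entries to the set of the other three. For $t_0\ge1$, at most $C\widehat{\mathbf n}^2t_0^{2N}$ quadruples have $t\le t_0$.

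Suppose $t\ge D$, and say that the isolated entry is $\mathbf i$. Lemma 1, applied to $Y_{\mathbf i}$ and $H_{\mathbf i'\mathbf j'}Y_{\mathbf j}$, bounds the term by $CL^2t^{-\theta}$. Summed over dyadic ranges of $t$, these terms contribute at most $C\widehat{\mathbf n}^2L^2D^{2N-\theta}$.

If $t<D$, both $\mathbf i'$ and $\mathbf j'$ lie within $D$ of $\{\mathbf i,\mathbf j\}$. These terms contribute at most
$$CLD^{2N}\sum_{\mathbf i,\mathbf j}E|H_{\mathbf{ij}}|\le CLD^{2N}\widehat{\mathbf n}^2 .$$
Thus $E\Xi^2\le C(D^{2N-\theta}+D^{2N}/\widehat{\mathbf n})\le C\widehat{\mathbf n}^{-c}$. Chebyshev's inequality completes the proof. □

### Proof of Theorem 1

Write $W=W_\kappa(\mathbf n)$.

**Sufficiency.** Take
$$d\nu=R^{-1}g_{\mathbf n}\,d\mu,\qquad y=\frac{k_{\mathbf n}}{g_{\mathbf n}}\,\mathbb 1\{k_{\mathbf n}\le Lg_{\mathbf n}\},$$
with $y=0$ where $g_{\mathbf n}$ is zero or infinite. Then (5) holds. The discarded mass
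$$\omega(z)=\int k_{\mathbf n}(x,z)\mathbb 1\{k_{\mathbf n}(x,z)>Lg_{\mathbf n}(x)\}\,d\mu(x)$$
lies in $[0,R]$ and satisfies $E\omega(X)=T_{\mathbf n}(L)$. Moreover,
$$\int|f_{\mathbf n}-g_{\mathbf n}|\,d\mu\le R\|S/\widehat{\mathbf n}\|_1+\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\omega(X_{\mathbf i})+T_{\mathbf n}(L).\tag{12}$$
Take $L=\varepsilon\widehat{\mathbf n}/W$ with $\varepsilon\le1$. Lemma 3, (6) and (7) give $\limsup EJ_{\mathbf n}\le CR\varepsilon^{1/3}$, and we let $\varepsilon\to0$. Independent fields belong to every class, so for them $W$ may be replaced by $1$.

**Necessity for independent data and for bounded $W$.** Condition (6) is necessary by Jensen's inequality. We shall use the following inequalities between nonnegative numbers:
$$\Big(\sum_ja_j-g\Big)_+\ge\sum_j(a_j-g)_+,\qquad(k-Lg)_+\ge\tfrac12k\,\mathbb 1\{k>2Lg\}.\tag{13}$$

Let the observations be independent, let $\varepsilon\le1$, and put $m=\lfloor\varepsilon\widehat{\mathbf n}/2\rfloor$. Let $f^*$ be the average of $m$ of the terms $k_{\mathbf n}(\cdot,X_{\mathbf i})$. By (13) and the conditional Jensen inequality,
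$$\tfrac12T_{\mathbf n}(\varepsilon\widehat{\mathbf n})\le E\int|f^*-g_{\mathbf n}|\,d\mu\le\frac{\widehat{\mathbf n}}m\,E\int|f_{\mathbf n}-g_{\mathbf n}|\,d\mu .$$
This proves necessity for independent data, and hence whenever $W$ is bounded.

**Necessity for unbounded $W$.** Now $W\to\infty$. Suppose that $T_{\mathbf n}(\varepsilon\widehat{\mathbf n}/W)\ge\delta$ along a sequence $\mathcal N$ of indices tending to infinity, where $\varepsilon,\delta\in(0,1]$. We construct one field in $\mathcal M_\kappa(\varphi)$, with density $f$, for which $E\int|f_{\mathbf n}-g_{\mathbf n}|\,d\mu$ does not tend to zero.

Like many counterexamples in mixing theory (see Bradley (2007)), the field is built at widely separated stages. At each stage, the sites of randomly placed cubes draw their values from short common lists.

*Step 1: construction.* Since $\mathcal E$ is complete and separable, there is a Borel map $G:\{0,1\}^{\mathbb N}\to\mathcal E$ that carries fair coin tossing to the law of $X$. We set $X_{\mathbf i}=G(U_{\mathbf i})$. Stage $l$ defines the digits $b_{l-1}+1,\dots,b_l$ of every $U_{\mathbf i}$, using lattice cubes of side at most $\rho_l$. Initially $b_0=0$ and $\rho_0=1$. A cube of side $2^q$ has $v_q=2^{Nq}$ sites.

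Fix $l$, and write $b=b_{l-1}$ and $\rho=\rho_{l-1}$. Call the first $b$ digits at a site its *prefix*. For $\mathbf n\in\mathcal N$, put
$$L=\varepsilon\widehat{\mathbf n}/(2W),\qquad s=2^{N+2}\widehat{\mathbf n}/L=2^{N+3}W/\varepsilon .$$
Let $q^-$ be the least $q$ with $v_q\ge4^b(2\rho)^{2N}s$. Let $q^+$ be the greatest $q$ with $2^q\le\min_kn_k$.

As $\mathbf n\to\infty$ with $b$ and $\rho$ fixed, we have $q^-\to\infty$. Since $\varphi\to0$,
$$\sum_{0\le q<q^-}v_q^\kappa\varphi(2^q)=o(v_{q^-}^\kappa)=o(W^\kappa).$$
By (4), we can therefore fix $\mathbf n=\mathbf n_l\in\mathcal N$ so large that $q^-\le q^+$ and
$$\sum_{q=q^-}^{q^+}v_q^\kappa\varphi(2^q)\ge cs^\kappa,\qquad4^b\varphi(2^{q^-})\le4^{-l}\varphi(\rho),\tag{14}$$
with $c$ independent of $l$. Set $\rho_l=2^{q^+}$. Since $2^{q^-}>\rho$, both $\rho_l$ and $\mathbf n_l$ tend to infinity.

Put $\Delta_q=\varphi(2^q)-\varphi(2^{q+1})$ for $q^-\le q<q^+$, and $\Delta_{q^+}=\varphi(2^{q^+})$. Let $(p_q)$ be the probability vector proportional to $(\Delta_qv_q^\kappa)$. Summation by parts and (14) show that $\sum_q\Delta_qv_q^\kappa\ge cs^\kappa$. With $r_q=\lfloor v_q/(2^bs)\rfloor$, we thus have
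$$p_q\le C\Delta_q(v_q/s)^\kappa,\qquad\frac{v_q}{2s}\le2^br_q\le\frac{v_q}s,\qquad r_q\ge2^b(2\rho)^{2N}.\tag{15}$$

Let $U$ be a fair coin sequence. By martingale convergence, choose $b_l>b$ so that the conditional expectation $\tilde k(x,U)$ of $k_{\mathbf n}(x,G(U))$, given the first $b_l$ digits, satisfies
$$E\int|\tilde k(x,U)-k_{\mathbf n}(x,G(U))|\,d\mu(x)\le\delta/20.\tag{16}$$

A *word* is a string of $b_l-b$ digits. Words are assigned as follows, all random choices being independent.

1. Each cube of side $2^q$, $q^-\le q\le q^+$, is selected with probability $p_q/v_q$.
2. For each of the $2^b$ prefixes, such a cube carries a list of $r_q$ independent uniform words.
3. A site covered by selected cubes is attached to the smallest of them, ties being broken lexicographically. It takes a uniformly chosen entry of that cube's list for its prefix.
4. An uncovered site receives a private uniform word.

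The resulting field is stationary. Each site's word is uniform given the earlier stages, so $X_{\mathbf i}$ has density $f$. At each stage, a site is covered with probability at least $1-e^{-1}>1/2$, independently of its prefix.

*Step 2: inconsistency.* Consider stage $l$ and $\mathbf n=\mathbf n_l$. Call a covered site of $\mathcal I_{\mathbf n}$ *heavy* if its list entry is used by at least $\widehat{\mathbf n}/L$ sites of $\mathcal I_{\mathbf n}$.

At most $2^N\widehat{\mathbf n}$ cubes of side $2^q$ meet $\mathcal I_{\mathbf n}$. For a given prefix, the expected number of covered sites that are not heavy is therefore at most
$$\frac{\widehat{\mathbf n}}L\sum_q2^N\widehat{\mathbf n}\,\frac{p_q}{v_q}\,r_q\le2^{-b}\,\widehat{\mathbf n}/4 .$$
Hence the expected number of heavy sites with that prefix is at least $2^{-b}\widehat{\mathbf n}/4$.

Let $\tilde f$ be the average of the $\tilde k(\cdot,U_{\mathbf i})$ over $\mathcal I_{\mathbf n}$. Sites using the same entry share their first $b_l$ digits. Grouping them and applying (13), we obtain
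$$|\tilde f-g_{\mathbf n}|\ge\frac1{\widehat{\mathbf n}}\sum_{\mathbf i\text{ heavy}}\big(\tilde k(\cdot,U_{\mathbf i})-Lg_{\mathbf n}\big)_+ .$$
Whether a site is heavy does not depend on the contents of the lists of this stage. So, by (13) and (16),
$$E\int|\tilde f-g_{\mathbf n}|\,d\mu\ge\frac14\,E\int(\tilde k(\cdot,U)-Lg_{\mathbf n})_+\,d\mu\ge\frac14\Big(\frac\delta2-\frac\delta{20}\Big).$$
Another use of (16) gives $E\int|f_{\mathbf n_l}-g_{\mathbf n_l}|\,d\mu\ge\delta/16$ for every $l$.

*Step 3: mixing.* Let $A,A'$ be finite sets at distance $t\ge1$. It is enough to consider events $B,B'$ that depend on finitely many digits at the sites of $A$ and $A'$ respectively.

Call a cube *long* if its side exceeds $t$. Let $l$ be the first stage with $\rho_l>t$; earlier stages have no long cubes. Let $\mathcal C$ be the family of selected long cubes, and let $\mathcal H$ be the $\sigma$-field generated by $\mathcal C$ and their lists. Only long cubes can meet both $A$ and $A'$, so $B$ and $B'$ are conditionally independent given $\mathcal H$. Therefore
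$$P(B\cap B')-P(B)P(B')=\operatorname{cov}(F,F'),\qquad F=P(B\mid\mathcal H),\quad F'=P(B'\mid\mathcal H).$$

For a long cube $Q$ of side $2^q$, use the parameters $b$ and $r_q$ of its own stage to define
$$\lambda_Q=\begin{cases}1/(2^br_q)&\text{at stage }l,\\ 2^b/r_q&\text{at later stages.}\end{cases}$$
Put
$$a_Q=|A\cap Q|,\qquad\Lambda(A)=\sum_{Q\in\mathcal C}a_Q\lambda_Q^{1/2}.$$
Let $F_0$ be the probability of $B$ in the model in which no long cube is selected. We claim that
$$E\big[(F-F_0)^2\mid\mathcal C\big]\le5\Lambda(A)^2.\tag{17}$$

First we bound the conditional variance. Changing one list entry of $Q$ changes $F$ by at most the conditional probability that a site of $A$ uses that entry. This probability is at most $a_Q/r_q$. At stage $l$ it is at most $a_Q/(2^br_q)$, because the prefixes are then uniform and independent of $\mathcal H$. The cube has $2^br_q$ entries, so the Efron–Stein inequality gives
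$$\operatorname{Var}(F\mid\mathcal C)\le\sum_{Q\in\mathcal C}a_Q^2\lambda_Q\le\Lambda(A)^2.$$

Next we bound the conditional mean. Smaller cubes have priority, so erasing the long cubes changes no attachment to the other cubes. Distinct list entries are independent uniform words, just as private words are. Coupling the two models stage by stage shows that $|P(B\mid\mathcal C)-F_0|$ is at most the probability, given $\mathcal C$, that two sites of $A$ use the same entry of a long cube.

For two given sites of $Q$, this probability is at most $1/r_q$, which is at most $\lambda_Q$ after stage $l$. At stage $l$ it is at most $\lambda_Q$ if their distance is at least $\rho_{l-1}$, since their prefixes are then independent. By (15), the closer pairs at stage $l$ contribute at most
$$a_Q(2\rho_{l-1})^N/r_q\le a_Q\lambda_Q^{1/2}.$$
Each cube thus contributes at most
$$\min(1,a_Q^2\lambda_Q)+a_Q\lambda_Q^{1/2}\le2a_Q\lambda_Q^{1/2}.$$
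Hence $|P(B\mid\mathcal C)-F_0|\le2\Lambda(A)$, and (17) follows.

It remains to estimate $\Lambda$. Split $\Lambda(\{\mathbf 0\})=\sum_{j\ge l}\Lambda_j$ according to the stage. The selections are independent and $\sum_qp_q=1$. For both values of $\kappa$, it follows that
$$E\Lambda_j^{2\kappa}\le2\sum_{q:\,2^q>t}p_q\lambda_q^\kappa,$$
where the parameters are those of stage $j$, and $\lambda_q$ is the value of $\lambda_Q$ for side $2^q$. By (15) and (14),
$$E\Lambda_l^{2\kappa}\le C\sum_{2^q>t}\Delta_q\le C\varphi(t),\qquad E\Lambda_j^{2\kappa}\le C4^{-j}\varphi(\rho_{j-1})\le C4^{-j}\varphi(t)\quad(j>l).$$
Minkowski's inequality and stationarity now give
$$\big(E\Lambda(A)^{2\kappa}\big)^{1/(2\kappa)}\le C|A|\,\varphi(t)^{1/(2\kappa)}.$$

If $\kappa=1/2$, then (17) yields $|\operatorname{cov}(F,F')|\le E|F-F_0|\le C|A|\varphi(t)$. Exchanging $A$ and $A'$ gives (1) with the weight (2).

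If $\kappa=1$, then (17) and the Cauchy–Schwarz inequality yield $|\operatorname{cov}(F,F')|\le C|A||A'|\varphi(t)$. This gives (1) with the weight (3) and $\beta=2$. □

### Proof of Corollary 1

Under (6),
$$T_{\mathbf n}(L)=\int g_{\mathbf n}(x)\,\mathbb 1\{g_{\mathbf n}(x)\mu(B^x_{r_{\mathbf n}})<1/L\}\,d\mu(x)=P\big(g_{\mathbf n}(X)\mu(B^X_{r_{\mathbf n}})<1/L\big)+o(1),$$
uniformly in $L$. Also $g_{\mathbf n}(X)\to f(X)$ in probability, and $0<f(X)<\infty$ almost surely. So (7) is equivalent to the stated condition. □

### Proof of Theorem 2

If $h_{\mathbf n}\to0$, then (6) holds by the approximate identity property. For $\gamma>0$, separate the sets $\{g_{\mathbf n}\ge\gamma\}$ and $\{g_{\mathbf n}<\gamma\}$. This gives
$$T_{\mathbf n}(L)\le\int K\,\mathbb 1\{K>\gamma Lh_{\mathbf n}^d\}+\int f\,\mathbb 1\{f\le2\gamma\}+3\int|g_{\mathbf n}-f|.\tag{18}$$
If also $\widehat{\mathbf n}h_{\mathbf n}^d/W_\kappa\to\infty$, we obtain (7) by letting $\mathbf n\to\infty$ and then $\gamma\to0$.

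Conversely, take for $f$ the standard Gaussian density. By (6), the characteristic function of $K$ at $h_{\mathbf n}\xi$ tends to $1$ for every $\xi$. This forces $h_{\mathbf n}\to0$. Since $g_{\mathbf n}\le1$,
$$T_{\mathbf n}(L)\ge\int K\,\mathbb 1\{K>Lh_{\mathbf n}^d\}.$$
If $\widehat{\mathbf n}h_{\mathbf n}^d/W_\kappa$ were bounded along a subsequence, (7) would fail for small $\varepsilon$.

Finally, the series converges exactly when $W_\kappa$ is bounded. If it diverges, the choice $h_{\mathbf n}^d=W_\kappa/\widehat{\mathbf n}$ satisfies (8), because $\varphi\to0$ implies $W_\kappa=o(\widehat{\mathbf n})$. This choice violates the criterion just proved. □

### Proof of Theorem 3 (i)

Write $J(\mathbf n,h)$ for the error with bandwidth $h$. Fix $\varepsilon>0$, and take $\eta$ from Lemma 4. By (18), there are $h_0\le1\le M$ such that the $L_1$ bias and $T_{\mathbf n}(\eta\widehat{\mathbf n})$ are both at most $\varepsilon$ whenever $h\le h_0$ and $\widehat{\mathbf n}h^d\ge M$.

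Apply (12) with $L=\eta\widehat{\mathbf n}$. Lemma 4 controls its first term, and (10) with $D=1$ controls the second. For all such pairs $(\mathbf n,h)$,
$$P(J(\mathbf n,h)>5\varepsilon)\le C_\varepsilon\widehat{\mathbf n}^{-c}.\tag{19}$$

Fix $\gamma\in(0,1)$. Round each $n_k$ down to the grid $\{\lfloor(1+\gamma)^j\rfloor\}$, and round $h_{\mathbf n}$ up to the grid $\{(1+\gamma)^{-j}\}$. The rounded pairs satisfy (8) and have side ratios eventually at most $3C_0$. We apply (19) with this ratio bound.

There are $O(q^{N+1})$ grid pairs with $\widehat{\mathbf n}\le2^q$ and $h\le1\le\widehat{\mathbf n}h^d$. The bounds (19) are therefore summable over the grid. Almost surely, the errors of the rounded estimates are eventually at most $5\varepsilon$.

Rounding changes the estimate in $L_1$ by at most
$$2\big(1-(1+\gamma)^{-N}\big)+\sup_{1\le a\le1+\gamma}\int|K(u)-a^{-d}K(u/a)|\,du+o(1).$$
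The first two terms tend to zero with $\gamma$. Let $\gamma$ and $\varepsilon$ tend to zero along sequences. □

### Proof of Theorem 3 (ii)

We define the binary digits of $X_{\mathbf i}$ in stages. At each stage, a rare excess of ties is balanced by a small deficit at other times, so that any two sites receive independent words.

*Construction.* Let $b_0=0$. At stage $l$, put $b=b_{l-1}$ and $M=l+1$, and use the terms prefix and word as before. Choose a large even integer $t_l$, with $t_l\ge2t_{l-1}$ if $l>1$. Let $w=w_l$ be the least power of two such that
$$Mw\ge2^{1-b}(2t_l)^N,$$
and define $b_l$ by $w=2^{b_l-b}$. Since $\theta<2N$, for large $t_l$ we have
$$w_l\ge4,\qquad w_l^{-2}\le2^{-l}t_l^{-\theta}.\tag{20}$$

The prefix field will have uniform marginals and finite range. By Chebyshev's inequality, we can therefore also require the following: with probability at least $1-2^{-l}$, no prefix occurs more than $Mw$ times in a given cube of side $2t_l$.

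Select each cube of side $t_l$ independently with probability $t_l^{-N}$. Keep those that meet no other selected cube. Declare each kept cube independently *concentrated* with probability $p$, and *balanced* otherwise, where
$$p\,\frac2w+(1-p)\,\frac{M-1}{Mw-1}=\frac1w.\tag{21}$$
The solution satisfies $1/(4M)\le p<1$.

In each kept cube and for each prefix, form a *group* from the first $Mw$ sites with that prefix, in lexicographic order, or from all of them if there are fewer. Given the types of the cubes, the groups receive their words independently, as follows.

- In a concentrated cube, the group chooses a uniformly random half of the $w$ words. Its sites draw independently and uniformly from that half.
- In a balanced cube, its sites draw without replacement from an urn containing $M$ copies of each word.

All other sites receive private uniform words. The field is stationary and has uniform marginals. By induction, the digits of the first $l$ stages are independent on any two sets at distance at least $5t_l$.

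*Mixing.* Condition on the earlier stages and on the positions of the kept cubes, and consider $a$ sites. We compare the law of their words with the independent uniform law. Both laws are invariant under separate permutations of the word set in each group. Their total variation distance is therefore that between the laws of the pattern of ties within groups.

Under both laws, a pair in a group is tied with probability exactly $1/w$, by (21). Two distinct pairs are both tied with probability at most $4/w^2$. Hence, under both laws:

- the probability of two or more tied pairs is $O(a^4/w^2)$;
- the probability that a specified pair is the only tied pair is $1/w+O(a^2/w^2)$.

The total variation distance is thus at most $Ca^4/w^2$.

Now let $A,A'$ be at distance $t$, put $a=|A|+|A'|$, and let $l$ be the first stage with $5t_l>t$. On $A\cup A'$, replace all words of stages $j\ge l$ by independent uniform words. The observations on the two sets become independent. By (20), their joint law changes in total variation by at most
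$$Ca^4\sum_{j\ge l}w_j^{-2}\le Ca^4t^{-\theta}.$$
So (1) and (3) hold with $\beta=4$ and $\varphi(t)=t^{-\theta}$.

*Divergence.* Put $\mathbf n_l=(t_l/2,\dots,t_l/2)$ and $h_{\mathbf n_l}=2^{-b_l}/4$. For all other indices put $h_{\mathbf n}=\widehat{\mathbf n}^{-1/2}$. The minimality of $w$ gives $\widehat{\mathbf n}_lh_{\mathbf n_l}\ge c(l+1)$, so (8) holds.

At least $(t_l/2)^N$ cubes of side $t_l$ contain $\mathcal I_{\mathbf n_l}$. Each is kept with probability at least $ct_l^{-N}$, and these events are disjoint. Thus $\mathcal I_{\mathbf n_l}$ lies in a concentrated cube of stage $l$ with probability at least $c/(l+1)$. These events are independent for different $l$, so almost surely infinitely many of them occur.

The cubes containing $\mathcal I_{\mathbf n_l}$ all lie in one cube of side $2t_l$. By the Borel–Cantelli lemma, almost surely for large $l$, no prefix occurs more than $Mw$ times there. Every site of such a kept cube then belongs to a group.

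Consequently, for infinitely many $l$, the sample lies in a union of dyadic intervals of length $2^{-b_l}$ with total length at most $1/2$. The estimate then vanishes outside a set of length $3/4$, and $J_{\mathbf n_l}\ge1/4$. □

### Proof of Corollary 2

Write $h=h_{\mathbf n}$ and $p(x)=P_X(B^x_h)$. We use the covering argument of Devroye and Wagner (1980). A ball of radius $h$ is a union of $C_d$ sets of diameter at most $h$. Hence
$$\int\mathbb 1\{\|x-x'\|\le h\}\,p(x)^{-1}\,dP_X(x)\le C_d\quad\text{for every }x'.$$

Choose $L=L_{\mathbf n}$ with $Lh^d\to\infty$ and $LW_\kappa/\widehat{\mathbf n}\to0$. A fixed ball can be partitioned into $O(h^{-d})$ sets of diameter at most $h$. Its intersection with $\{p<1/L\}$ therefore has probability $O(1/(Lh^d))$. It follows that $P_X(p<1/L)\to0$.

Apply Lemma 3 with $\nu=P_X/C_d$ to
$$y(x,(x',z))=\frac{z\,\mathbb 1\{\|x-x'\|\le h\}\,\mathbb 1\{p(x)\ge1/L\}}{p(x)},$$
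and to the same function with $z$ replaced by $1$. By the Lebesgue–Besicovitch differentiation theorem, $p(x)^{-1}\int_{B^x_h}m\,dP_X\to m(x)$ for $P_X$-almost all $x$.

Thus the numerator and denominator of $m_{\mathbf n}(x)$, divided by $\widehat{\mathbf n}p(x)$, converge to $m(x)$ and $1$ in $P\otimes P_X$ measure. Since $|m_{\mathbf n}-m|\le1$, the result follows. □
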